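\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Sequential Computing for Distance Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distance covariance of $N$ pairs of real numbers can be computed in $O(N\log N)$ steps. We ask what it costs to keep the statistic up to date while the observations arrive. We give an algorithm that reports the exact value after every observation in $O(N^{3/2})$ steps in total, and we prove that this order is optimal in real arithmetic. The lower bound needs no complexity conjecture and no adversarial input: it holds almost surely for i.i.d.\ samples from any bivariate density. In hindsight, the same values can be computed in $O(N^{1.41})$ steps. More generally, for every distribution that puts no mass on analytic curves, and for every spacing of the reports, we determine the optimal cost up to logarithmic factors. It is governed by the number of occupied boxes in the quantile grids of the distribution. For a density, reporting only once every $\sqrt N$ observations saves at most a factor of order $\log N$.
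\end{abstract}

\section{Introduction}

Distance covariance (Sz\'ekely, Rizzo and Bakirov 2007) is a measure of dependence that vanishes only under independence. For real-valued variables, Huo and Sz\'ekely (2016) showed how to compute it in $O(N\log N)$ steps, by adapting a tree-based method for Kendall's $\tau$. Chaudhuri and Hu (2019) gave a simpler algorithm of the same order. On a fixed sample, the two statistics are therefore equally cheap.

In monitoring and in sequential testing, the sample is not fixed, and the statistic is wanted after each new observation. The trees used for Kendall's $\tau$ can absorb new observations, so all its successive values cost $O(N\log^2N)$ steps. It is natural to expect the same of the Huo--Sz\'ekely algorithm. The direct update, which revises every row sum of the distance matrices, costs $O(N^2)$ in total. We know of no faster exact method in the literature, and of no lower bound.

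We show that the answer is $N^{3/2}$. This order can be attained on all data, and it is necessary on almost every sample from any density, for instance from two independent normal variables. The difficulty comes from having to answer on time, since the same values are polynomially cheaper once all the data are known. We also treat singular distributions, and group sequential designs in which a report is due after every $m$ observations. Up to logarithmic factors, the optimal cost per observation is
\[
\max_{L\ge m}\ \frac{\text{expected number of occupied boxes in the $L\times L$ quantile grid}}{L}.
\]

The main idea of the lower bounds is to differentiate the computation. The derivatives of a short computation are determined by a few real parameters. The derivatives of distance covariance with respect to $2L$ recent observations, however, reveal how the older observations are spread over an $L\times L$ grid. Its first derivatives, at successive times, give the sum of the $x$-values in each rectangle of the grid. Its second derivatives, at a single time, give the number of points in each rectangle.

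The closest earlier work is in computer science. Lau and Ritossa (2021) handle range additions and range sums on $n$ planar points in about $\sqrt n$ steps each, and they derive a nearly matching bound from the online matrix-vector conjecture. Frandsen, Hansen and Miltersen (2001) prove unconditional lower bounds for dynamic algebraic problems. From these, Chan (2010) and Dallant and Iacono (2021) obtain $\sqrt n$ bounds for maintaining the volume of a union of boxes. These are worst-case results, in which the input is constructed for the proof. Here the data are a random sample from a prescribed distribution, and the bounds match for each distribution and each spacing of the reports.

Several of our tools are classical. The sequential algorithm combines lazy propagation, as described by Lau and Ritossa, with the doubling method of Bentley and Saxe (1980). The hindsight algorithm follows the reduction of range queries to triangle counting by Duraj et al.\ (2020). The transcendence degree method goes back to Motzkin and Belaga; see B\"urgisser, Clausen and Shokrollahi (1997, Chapter 5). Abelson (1980) obtained lower bounds from the second derivatives of a computation. Our counting lemma uses an argument of R\'onyai, Babai and Ganapathy (2001).

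Section \ref{sec:review} recalls the statistic. Section \ref{sec:form} formulates the problem and introduces the quantity that governs its cost. The algorithms are in Section \ref{sec:alg}. Section \ref{sec:lower} gives the lower bounds and ends with the main result, Theorem \ref{th:main}. Section \ref{sec:conc} concludes. The appendices contain a step-by-step description of the sequential algorithm and the longer proofs.

\section{A Review of Sample Distance Covariance}\label{sec:review}

Let $(x_1,y_1),(x_2,y_2),\ldots$ be pairs of real numbers, and put $a_{ij}=|x_i-x_j|$ and $b_{ij}=|y_i-y_j|$. The row sums and the grand sum at time $t$ are
\[
a^{(t)}_{i\cdot}=\sum_{j\le t}a_{ij},\qquad a^{(t)}_{\cdot\cdot}=\sum_{i,j\le t}a_{ij},
\]
and likewise for $b$. Let
\[
D_t=\sum_{i,j\le t}a_{ij}b_{ij},\qquad R_t=\sum_{i\le t}a^{(t)}_{i\cdot}b^{(t)}_{i\cdot}.
\]
For $t\ge4$, Huo and Sz\'ekely (2016) write the unbiased estimator of squared distance covariance (Sz\'ekely and Rizzo 2014) as
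\begin{equation}\label{eq:Omega}
\Omega_t=\alpha_tD_t+\beta_tR_t+\gamma_t\,a^{(t)}_{\cdot\cdot}b^{(t)}_{\cdot\cdot},
\end{equation}
where
\[
\alpha_t=\frac1{t(t-3)},\qquad \beta_t=\frac{-2}{t(t-2)(t-3)},\qquad \gamma_t=\frac1{t(t-1)(t-2)(t-3)}.
\]
We use only that these coefficients are rational and easily computed, and that $\beta_t\ne0$. All our results therefore also hold for the original estimator $\mathcal V_t^2$, whose coefficients are $t^{-2}$, $-2t^{-3}$ and $t^{-4}$.

On a fixed sample, $D_t$ is the difficult term, while $R_t$ needs only sorting and partial sums. In the sequential problem these roles are reversed.

\section{The Sequential Problem: Formulation and Relation to Quantile Grids}\label{sec:form}

Section \ref{sec:model} defines the cost of sequential computation, and Section \ref{sec:grid} defines the quantity with which it will be compared. Throughout, $N\ge8$ is the final sample size and $m\in\{1,\ldots,N\}$ is the spacing of the reports. The letters $L$ and $B$ range over $1,2,4,8,\ldots$, and $c,C$ denote positive absolute constants.

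\subsection{Formulation}\label{sec:model}

Our algorithms are charged in the usual way: one step for each arithmetic operation, comparison or memory access. The lower bounds hold in a more generous model.

\begin{defn}
Fix a countable set $\mathcal F$ of real-analytic functions, each defined on an open subset of $\mathbb R^2$. A function may ignore an argument, and $\mathcal F$ contains the four arithmetic operations, the square root and the integer constants. A \emph{schedule} is a finite list of steps of three kinds:
\begin{enumerate}
\item a \emph{read}, which supplies the two coordinates of the next observation;
\item an \emph{operation}, which applies a member of $\mathcal F$ to two numbers read or computed earlier;
\item a \emph{report} of a number read or computed earlier.
\end{enumerate}
Numbers are referred to by their positions in the list. A schedule with $N$ reads is \emph{correct} for given data if its operations are all defined and, for each multiple $t$ of $m$ with $4\le t\le N$, it reports $\Omega_t$ after the $t$th read and before any further read. Let $T_{N,m}$ be the length of a shortest correct schedule.
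\end{defn}

The schedule may be chosen with full knowledge of the data. Comparisons, sorting, indexing and random choices are therefore free, and an absolute value or an integer part costs a bounded number of steps. Whenever a sequential algorithm gives the right answers, the record of its run is a correct schedule, so the run takes at least $T_{N,m}$ steps, up to a constant factor. There are countably many schedules, so $T_{N,m}$ is a measurable function of the data. Clearly $T_{N,m}\ge N$.

\begin{defn}
A distribution $P$ on $\mathbb R^2$ is \emph{diffuse} if it gives mass zero to the zero set of every real-analytic function $g\not\equiv0$ on an open rectangle.
\end{defn}

A diffuse distribution has continuous marginals $P_X$ and $P_Y$. For $P$ to be diffuse, it suffices that $P_X$ is continuous and that the conditional law of $Y$ given $X$ is almost surely continuous. Indeed, for all but countably many $x$, the function $g(x,\cdot)$ has only countably many zeros. This covers every density, and every independent pair with continuous marginals.

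\begin{lem}\label{lem:generic}
For an i.i.d.\ sample from a diffuse distribution, the following hold almost surely.
\begin{enumerate}
\item[(i)] The $2N$ coordinates are algebraically independent over $\mathbb Q$. In particular, there are no ties.
\item[(ii)] Every schedule that is correct for the sample is correct on a neighborhood of the sample in $\mathbb R^{2N}$.
\end{enumerate}
\end{lem}
The proof is in the Appendix. We call a sample with these two properties \emph{generic}.

\subsection{Quantile Grids}\label{sec:grid}

Let $P$ have continuous marginals. The quantiles of order $1/L,2/L,\ldots$ divide the plane into $L$ vertical \emph{strips} and $L$ horizontal strips, each of mass $1/L$. Vertical strip $u$ meets horizontal strip $v$ in the \emph{box} $(u,v)$, whose mass we denote by $p_{uv}$.

\begin{defn}
Put
\[
K(n,L)=\sum_{u,v=1}^L\min(1,np_{uv}),\qquad \kappa(n,m)=\max_{L\ge m}\frac{K(n,L)}L .
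\]
\end{defn}

We have
\begin{equation}\label{eq:occ}
\tfrac12\min(1,np)\le1-(1-p)^n\le\min(1,np).
\end{equation}
Thus $K(n,L)$ is within a factor of two of the expected number of boxes occupied by $n$ observations. It depends only on the copula of $P$. We also put
\[
\rho=1-\sup_A|P(A)-(P_X\otimes P_Y)(A)|.
\]
Then $\rho=1$ under independence, and $\rho=0$ exactly when $P$ is singular with respect to $P_X\otimes P_Y$. Every density has $\rho>0$.

\begin{lem}\label{lem:K}
\begin{enumerate}
\item[(i)] $K(n,L)$ is nondecreasing in both arguments, $K(n,L)/n$ is nonincreasing in $n$, and $\min(n,L)\le K(n,L)\le\min(n,L^2)$.
\item[(ii)] If $L^2\ge n$, then $K(n,L)\ge\rho n$. For $m\le n$ we have $\kappa(n,m)\ge1/2$ and
\[
\tfrac12\rho\min(\sqrt n,n/m)\le\kappa(n,m)\le\min(\sqrt n,n/m).
\]
\item[(iii)] If $\rho=0$, then $\sum_LK(n,L)/L=o(\sqrt n)$.
\end{enumerate}
\end{lem}
This lemma is also proved in the Appendix.

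\section{Fast Algorithms}\label{sec:alg}

At time $t$, divide the observations into consecutive \emph{blocks} whose sizes are the terms of the binary expansion of $t$, largest first. Consider a block of size $B$. For each $L\le B$, sort it by $x$ and divide it into $L$ equal groups, called the \emph{columns} of level $L$. Ties are broken by index. Define \emph{rows} in the same way using $y$. A nonempty intersection of a column and a row of level $L$ is a \emph{cell} of level $L$.

The cells of a block form a tree, with at most four children per cell and with single observations as leaves. This tree can be built in $O(B\log2B)$ steps. At most $N/B$ blocks of size $B$ ever appear, so building all of them costs $O(N\log^2N)$.

The first lemma disposes of everything in \eqref{eq:Omega} except $R_t$.

\begin{lem}\label{lem:easy}
The values $D_t$, $a^{(t)}_{\cdot\cdot}$ and $b^{(t)}_{\cdot\cdot}$, for $t\le N$, can be computed sequentially in $O(N\log^2N)$ steps. At any time, any one current row sum can be found in $O(\log^2N)$ steps.
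\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:easy}]
For a given $(x,y)$, we need the sums of $|x_i-x|$, $|y_i-y|$ and $|x_i-x||y_i-y|$ over the current sample. As in Huo and Sz\'ekely (2016), these reduce to sums of the weights $1,x_i,y_i,x_iy_i$ over sets $\{i:x_i\le x,\ y_i\le y\}$, where $x$ or $y$ may be infinite.

We use a standard range tree in each block. Each column lists its points in the order of $y$. It stores the partial sums of the four weights, and of the indicator of belonging to its left half. The set $\{x_i\le x\}$ is a disjoint union of columns on or adjacent to one descending path. One binary search locates $y$ at the root, and the partial sums of the indicators then locate it in each further column in $O(1)$ steps. So a query costs $O(\log N)$ in each of $O(\log N)$ blocks.
\end{proof}

To maintain $R_t$, we process the observations in batches $(x'_1,y'_1),\ldots,(x'_m,y'_m)$. The batch \emph{cuts} a cell if some $x_j'$ lies strictly between the smallest and largest $x$-values in the cell, or some $y_j'$ lies strictly between its smallest and largest $y$-values.

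\begin{lem}\label{lem:update}
Once a batch has been sorted and its partial sums formed, the contribution of a block to $R_t$ can be updated in $O((1+Z)\log2m)$ steps, where $Z$ is the number of its cells that the batch cuts. For a block of size $B$, the required structure can be built from the current row sums, and these can be recovered from it, in $O(B\log2B)$ steps.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:update}]
The batch adds $f(x_i)=\sum_j|x_i-x_j'|$ to $a_{i\cdot}$ and $g(y_i)=\sum_j|y_i-y_j'|$ to $b_{i\cdot}$. Suppose that a cell $Q$ is not cut, and that $\ell$ of the $x'_j$ are at most its smallest $x$-value. Then
\begin{equation}\label{eq:affine}
f(x_i)=(2\ell-m)x_i+\sum_{j\le m}x_j'-2\sum_{j\le\ell}x'_{(j)}\qquad(i\in Q).
\end{equation}
So $f$ is affine on $Q$, and so is $g$. Binary search in the batch decides whether $Q$ is cut and, if it is not, finds these two affine functions.

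For a cell $Q$ and an affine function $\phi(x)=\phi_0+\phi_1x$, put
\[
M_Q=\sum_{i\in Q}(1,x_i,a_{i\cdot})^T(1,y_i,b_{i\cdot}),\qquad
G_\phi=\begin{pmatrix}1&0&0\\0&1&0\\\phi_0&\phi_1&1\end{pmatrix}.
\]
Adding $\phi(x_i)$ and $\psi(y_i)$ to the row sums turns $M_Q$ into $G_\phi M_QG_\psi^T$. Also $G_\phi G_{\phi'}=G_{\phi+\phi'}$.

Each cell stores a matrix $\widehat M_Q$ and two \emph{pending} affine functions $\phi_Q,\psi_Q$, which are initially zero. We maintain the relation $M_Q=G_\phi\widehat M_QG_\psi^T$, where $\phi$ and $\psi$ are the sums of the pending functions of the proper ancestors of $Q$. The instruction
\[
\textsc{Add}(Q,\phi,\psi):\qquad \widehat M_Q\leftarrow G_\phi\widehat M_QG_\psi^T,\quad \phi_Q\leftarrow\phi_Q+\phi,\quad\psi_Q\leftarrow\psi_Q+\psi
\]
accounts for an affine addition in $Q$ and all its descendants, in $O(1)$ steps.

Start at the root. At an uncut cell, apply \textsc{Add} with the affine forms of $f$ and $g$. At a cut cell, pass its pending functions to its children by \textsc{Add}, reset them to zero, treat the children recursively, and sum their matrices. The proper ancestors of the current cell have no pending functions, so the relation is restored in every case. At most $1+4Z$ cells are visited. The contribution to $R_t$ is the $(3,3)$ entry at the root. Passing all pending functions down to the leaves recovers the row sums.
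\end{proof}

\begin{lem}\label{lem:cut}
Let $Z_L$ be the number of cells of level $L$ that a batch cuts in a block of size $B$.
\begin{enumerate}
\item[(i)] For all data, $Z_L\le2m\min(L,B/L)$.
\item[(ii)] For i.i.d.\ data with continuous marginals, $\E Z_L\le C\min(1,m/L)\,K(B,L)$.
\end{enumerate}
\end{lem}
The proof, given in the Appendix, compares the empirical grid with the quantile grid. We can now bound the running time.

\begin{theorem}\label{th:upper}
There is a deterministic sequential algorithm that is exact on all data, uses $O(N\log N)$ memory, and has the following running time.
\begin{enumerate}
\item[(i)] For $m=1$, it takes $O(N^{3/2})$ steps on all data.
\item[(ii)] On i.i.d.\ data with continuous marginals, its expected number of steps is at most
\begin{equation}\label{eq:upper}
CN\log^2N+CN\log(2m)\sum_{B\le N}\ \sum_{L\le B}\frac{K(B,L)}{\max(L,m)},
\end{equation}
which is $O\bigl(N\kappa(N,m)\log^2N\log2m\bigr)$.
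\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:upper}]
For each batch, update the existing blocks by Lemma \ref{lem:update}. Obtain the row sums of the new observations, and the other terms of \eqref{eq:Omega}, from Lemma \ref{lem:easy}. Then replace the obsolete blocks by the new ones. Apart from $O(\log2m)$ steps per cut cell, the total cost is $O(N\log^2N)$.

There are at most $N/m$ batches, and each meets at most one block of each size. Since $\sum_L\min(L,B/L)\le4\sqrt B$ and $\sum_{B\le N}\sqrt B=O(\sqrt N)$, Lemma \ref{lem:cut}(i) gives (i). Lemma \ref{lem:cut}(ii) gives \eqref{eq:upper}.

By Lemma \ref{lem:K}(i), each summand in \eqref{eq:upper} is at most $2\kappa(N,m)$; for $L<m$, compare it with the power of two in $[m,2m)$. There are $O(\log^2N)$ summands, and $\kappa(N,m)\ge1/2$.
\end{proof}

A better exponent is available if the answers are not needed until the end.

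\begin{theorem}\label{th:offline}
Suppose that $k\times k$ matrices can be multiplied in $O(k^\omega)$ arithmetic operations. If all $N$ observations are given in advance, then $\Omega_4,\ldots,\Omega_N$ can be computed in $N^{2\omega/(\omega+1)}\log^{O(1)}N$ steps.
\end{theorem}

The proof is in the Appendix. Any $\omega<3$ gives an exponent below $3/2$. One may take $\omega=2.372$ (Alman et al.\ 2025), which gives $O(N^{1.41})$.

\section{Lower Bounds}\label{sec:lower}

Section \ref{sec:each} treats $m=1$, and Section \ref{sec:group} treats general $m$. The results are combined in Section \ref{sec:opt}. Both arguments rest on the derivatives of \eqref{eq:Omega}. Put
\[
\sigma_{ji}=\sgn(x_j-x_i),\qquad\tau_{ki}=\sgn(y_k-y_i),
\]
with $\sgn0=0$. For fixed $t$, put $\sigma_{j\cdot}=\sum_{i\le t}\sigma_{ji}$ and $\tau_{k\cdot}=\sum_{i\le t}\tau_{ki}$.

\begin{lem}\label{lem:deriv}
If there are no ties, then for distinct $j,k\le t$,
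\begin{align}
\frac{\partial\Omega_t}{\partial y_k}&=\beta_t\sum_{i\le t}\tau_{ki}a^{(t)}_{i\cdot}+2\alpha_t\sum_{i\le t}\tau_{ki}a_{ik}+\bigl(\beta_ta^{(t)}_{k\cdot}+2\gamma_ta^{(t)}_{\cdot\cdot}\bigr)\tau_{k\cdot},\label{eq:d1}\\
\frac{\partial^2\Omega_t}{\partial x_j\partial y_k}&=\beta_t\sum_{i\le t}\sigma_{ji}\tau_{ki}+2\alpha_t\sigma_{jk}\tau_{kj}+\beta_t(\tau_{kj}\sigma_{j\cdot}+\sigma_{jk}\tau_{k\cdot})+4\gamma_t\sigma_{j\cdot}\tau_{k\cdot}.\label{eq:d2}
\end{align}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:deriv}]
For $i\ne k$, both $b_{ik}$ and $b_{i\cdot}$ have derivative $\tau_{ki}$ with respect to $y_k$. The derivatives of $b_{k\cdot}$ and $b_{\cdot\cdot}$ are $\tau_{k\cdot}$ and $2\tau_{k\cdot}$. This gives \eqref{eq:d1}. The corresponding rules for $a$ and $x_j$ then give \eqref{eq:d2}.
\end{proof}

For the rest of this section, let $n=\lfloor N/2\rfloor$, and call the first $n$ observations the \emph{reference sample}. By Lemma \ref{lem:K}(i),
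\begin{equation}\label{eq:half}
\kappa(n,m)\ge\kappa(N,m)/3.
\end{equation}
A \emph{window} consists of two sets of indices
\[
I=\{r+1,\ldots,r+L\},\qquad J=\{r+L+1,\ldots,r+2L\},\qquad n\le r\le N-2L.
\]
The horizontal lines $y=y_k$ $(k\in I)$ and the vertical lines $x=x_j$ $(j\in J)$ enclose $(L-1)^2$ bounded rectangles, which we call \emph{panes}. Let $W$ be the number of panes that contain a reference observation. For a pane $\Pi=(x_j,x_{j'})\times(y_k,y_{k'})$ and $i\le r$,
\begin{equation}\label{eq:pane}
(\sigma_{j'i}-\sigma_{ji})(\tau_{k'i}-\tau_{ki})=4\cdot\mathbf 1\{(x_i,y_i)\in\Pi\}.
\end{equation}

Call a box $(u,v)$ with $1<u,v<L$ \emph{fenced} if each of the vertical strips $u\pm1$ contains one of the vertical lines, and each of the horizontal strips $v\pm1$ contains one of the horizontal lines. Let $W^\circ$ be one quarter of the number of fenced boxes that contain a reference observation.

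\begin{lem}\label{lem:fence}
For i.i.d.\ data with continuous marginals, $W\ge W^\circ$ almost surely, and
\[
\E W^\circ\ge\frac{K(n,L)-4L}{128}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:fence}]
A reference observation in a fenced box lies in a pane. If a pane meets fenced boxes $(u,v)$ and $(u',v')$, then $|u-u'|\le1$ and $|v-v'|\le1$. So a pane meets at most four fenced boxes, and $W\ge W^\circ$.

A given strip misses all $L$ lines parallel to it with probability at most $1/e$. Hence an interior box is fenced with probability at least $(1-2/e)^2>1/16$, independently of the reference sample. There are at most $4L$ boundary boxes. Now apply \eqref{eq:occ}.
\end{proof}

\subsection{A Report after Every Observation}\label{sec:each}

\begin{lem}\label{lem:trdeg}
Let $m=1$, let the sample be generic, and fix a window. If a correct schedule makes $s$ operations between read $r+1$ and the report of $\Omega_{r+2L}$, then $W\le2s+5L+1$.
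\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:trdeg}]
Each of the $s$ operations has two first partial derivatives, which we evaluate at its actual arguments. Let $\mathbb F$ be the field generated over $\mathbb Q$ by these $2s$ numbers and by the $5L+1$ numbers
\[
x_j\ \text{ and }\ \sum_{i\le r}a_{ij}\quad(j\in I\cup J),\qquad\sum_{i\le r}\tau_{ki}a_{ik}\quad(k\in I),\qquad a^{(r)}_{\cdot\cdot}.
\]
Its transcendence degree is at most $2s+5L+1$.

Fix $k\in I$. Numbers computed before read $r+1$ do not depend on $y_k$, and each coordinate has derivative $0$ or $1$ with respect to $y_k$. By the chain rule, the result of each of the $s$ operations has its $y_k$-derivative in $\mathbb F$. The schedule is correct near the sample, so
\[
\partial\Omega_t/\partial y_k\in\mathbb F\qquad(r+L\le t\le r+2L).
\]

The field contains $a_{ij}=\pm(x_i-x_j)$ for $i,j\in I\cup J$. Hence it contains $a^{(t)}_{j\cdot}$ for $r<j\le t$, as well as $a^{(t)}_{\cdot\cdot}$ and $\sum_{i\le t}\tau_{ki}a_{ik}$. Since $\beta_t\neq0$, formula \eqref{eq:d1} gives
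\[
\sum_{i\le r}\tau_{ki}a^{(t)}_{i\cdot}\in\mathbb F\qquad(r+L\le t\le r+2L).
\]
For $j\in J$, subtract the case $t=j-1$ from the case $t=j$. The difference is $\sum_{i\le r}\tau_{ki}\sigma_{ji}(x_j-x_i)$. As $x_j\in\mathbb F$, we obtain
\[
\sum_{i\le r}\sigma_{ji}\tau_{ki}\,x_i\in\mathbb F\qquad(j\in J,\ k\in I).
\]

By \eqref{eq:pane}, for each pane, $\mathbb F$ contains the sum of the $x_i$ over the observations $i\le r$ in that pane. At least $W$ of these sums are nonempty. They run over disjoint sets of algebraically independent numbers, so they are algebraically independent.
\end{proof}

\begin{theorem}\label{th:lower1}
For i.i.d.\ data from a diffuse distribution, $\E T_{N,1}\ge cN\kappa(N,1)$. If $\rho>0$, then almost surely $T_{N,1}\ge c\rho N^{3/2}$ for all large $N$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:lower1}]
Suppose that $K=K(n,L)\ge1792L$. Since $K\le n$, we can place $\lfloor n/(2L)\rfloor\ge n/(4L)$ disjoint windows after the reference sample. Let $\Gamma$ be the sum of $(W^\circ-6L)/2$ over these windows. By Lemmas \ref{lem:generic}, \ref{lem:fence} and \ref{lem:trdeg}, we have $T_{N,1}\ge\Gamma$ almost surely, and
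\begin{equation}\label{eq:Gamma}
\E\Gamma\ge\frac n{4L}\cdot\frac12\Bigl(\frac K{128}-7L\Bigr)\ge\frac{nK}{2048L}.
\end{equation}
If $\kappa(n,1)\ge1792$, apply this to the $L$ that attains $\kappa(n,1)$. Otherwise use $T_{N,1}\ge N$. With \eqref{eq:half}, this proves the first claim.

For the second claim, take $\sqrt n\le L<2\sqrt n$. Then $K\ge\rho n$, so for large $N$, \eqref{eq:Gamma} gives $\E\Gamma\ge\rho n^{3/2}/4096$. Changing a reference observation changes each $W^\circ$ by at most one. Changing any other observation affects at most one window, and at most $4L$ boxes in it. In both cases $\Gamma$ changes by $O(\sqrt N)$.

McDiarmid's (1989) inequality states that a function of $N$ independent variables, each of which can change it by at most $d$, falls $\lambda$ or more below its mean with probability at most $\exp(-2\lambda^2/(Nd^2))$. Hence $\Pr(\Gamma\le\E\Gamma/2)\le e^{-c\rho^2N}$, and the Borel--Cantelli lemma completes the proof.
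\end{proof}

\subsection{A Report after Every Group}\label{sec:group}

The proof of Lemma \ref{lem:trdeg} compares consecutive reports, which are not available when $m>1$. Formula \eqref{eq:d2} needs only one report, and it yields the number of observations in each pane. These numbers are integers, so transcendence degree says nothing about them. We show instead that short computations can produce only a few tables of counts, and that a random table is unlikely to be one of them.

\begin{lem}\label{lem:count}
Let $f_1,\ldots,f_M$ be real polynomials of degree at most $d$ in $\nu$ variables. At most $(Mnd+1)^\nu$ points of $\{0,\ldots,n\}^M$ lie in the image of $(f_1,\ldots,f_M)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:count}]
For each such point $z$, choose a preimage $\theta_z$, and put
\[
g_z=\prod_{e=1}^M\ \prod_{\ell\in\{0,\ldots,n\}\setminus\{z_e\}}(f_e-\ell).
\]
Then $g_z(\theta_{z'})\ne0$ exactly when $z=z'$. So the $g_z$ are linearly independent polynomials of degree at most $Mnd$ in $\nu$ variables.
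\end{proof}

For each sample, select the first shortest correct schedule in a fixed enumeration of all schedules.

\begin{lem}\label{lem:entropy}
Let the data be i.i.d.\ from a diffuse distribution. Fix a window, and a multiple $t$ of $m$ with $r+2L\le t\le N$. Let $s$ be the number of operations that the selected schedule makes between read $r+1$ and the report of $\Omega_t$. Then
\[
\E s\ge\frac{c\,\E W}{\log N}-L.
\]
\end{lem}
The proof is given in the Appendix.

\begin{theorem}\label{th:lower2}
For i.i.d.\ data from a diffuse distribution, and for $1\le m\le N$,
\[
\E T_{N,m}\ge\frac{cN\kappa(N,m)}{\log N}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:lower2}]
Let $L\ge m$ attain $\kappa=\kappa(n,m)$, and let $C'$ be a large absolute constant. If $\kappa\le C'\log N$, the claim follows from $T_{N,m}\ge N$ and \eqref{eq:half}.

Otherwise $L\le n/\kappa$ is small enough that at least $n/(6L)$ disjoint stretches of $3L$ indices follow the reference sample. In each stretch, take the first $2L$ indices as a window. The last $L$ indices include a multiple $t$ of $m$. By Lemmas \ref{lem:fence} and \ref{lem:entropy}, the expected number of operations in the stretch is at least
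\[
\frac{c(\kappa-4)L}{128\log N}-L\ge\frac{c\kappa L}{256\log N},
\]
provided that $C'$ is large enough. Different stretches involve different operations. Sum over the stretches and apply \eqref{eq:half}.
\end{proof}

\subsection{The Optimal Cost}\label{sec:opt}

The upper and lower bounds combine into our main result.

\begin{theorem}\label{th:main}
Let the data be i.i.d.\ from a diffuse distribution $P$.
\begin{enumerate}
\item[(i)] If $P$ is not singular with respect to $P_X\otimes P_Y$, then almost surely, for all large $N$,
\[
c\rho N^{3/2}\le T_{N,1}\le CN^{3/2}.
\]
If $P$ is singular with respect to $P_X\otimes P_Y$, then $\E T_{N,1}=o(N^{3/2})$.
\item[(ii)] For all $N\ge8$ and $1\le m\le N$,
\[
\frac{cN\kappa(N,m)}{\log N}\le\E T_{N,m}\le CN\kappa(N,m)\log^3N.
\]
\item[(iii)] For every $\theta\in(1,3/2]$, there is a diffuse $P$ for which $\E T_{N,1}$ has exact order $N^\theta$.
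\end{enumerate}
All the upper bounds are attained by the algorithm of Theorem \ref{th:upper}, which does not know $P$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part (i) follows from Theorems \ref{th:upper} and \ref{th:lower1}, using \eqref{eq:upper} and Lemma \ref{lem:K}(iii) in the singular case. Part (ii) follows from Theorems \ref{th:upper} and \ref{th:lower2}.

For (iii), choose $\delta\in(0,1]$ with $\delta/(1+\delta)=\theta-1$, and let $X$ be uniform on $[0,1]$. Let the $k$th binary digit of $Y$ be a new independent fair bit if $\lfloor\delta k\rfloor>\lfloor\delta(k-1)\rfloor$, and the $k$th digit of $X$ otherwise. Then $Y$ is uniform, and its conditional law given $X$ is continuous, so $P$ is diffuse.

For $L=2^\ell$, the mass is spread equally over $2^{\ell+\lfloor\delta\ell\rfloor}$ boxes. Hence $K(n,L)$ is within a factor of two of $\min(n,L^{1+\delta})$. Both the maximum and the sum of $K(n,L)/L$ over $L$ therefore have order $n^{\theta-1}$. Apply Theorem \ref{th:lower1} and \eqref{eq:upper}.
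\end{proof}

For a fixed density, $\kappa(N,m)$ has order $\min(\sqrt N,N/m)$, so there is a threshold at $m=\sqrt N$. Below it, skipping reports saves at most a factor $O(\log N)$. Above it, running the Huo--Sz\'ekely algorithm afresh for each report is within a factor $O(\log^2N)$ of optimal.

The distance variances are cheap to maintain. For the pairs $(x_i,x_i)$, each column is a single cell, so our algorithm with $m=1$ takes $O(N\log^2N)$ steps. Given the two variances, the covariance and the correlation determine each other in $O(1)$ steps. Parts (i) and (iii) therefore hold for distance correlation as well.

\section{Conclusion}\label{sec:conc}

Distance covariance and Kendall's $\tau$ can both be computed in $O(N\log N)$ steps on a fixed sample, but they behave differently on a growing one. Following distance covariance exactly costs order $\sqrt N$ per observation, on average over time, for almost every sample from any density. A polynomial saving is possible if one waits for all the data, if the reports are much more than $\sqrt N$ observations apart, or if the copula is concentrated on a set of box dimension below two.

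Our lower bounds concern exact computation with real numbers. They do not apply to approximations or to the bit complexity of rounded data. We have not closed the logarithmic gaps in Theorem \ref{th:main}(ii), and we do not know the optimal exponent in hindsight.

\appendix

\section{Algorithms}

Algorithm 1 is the algorithm of Theorem \ref{th:upper}. It calls Algorithm 2, which carries out the update of Lemma \ref{lem:update}. The range trees of Lemma \ref{lem:easy} are kept separately and are updated after every observation.

\paragraph{Algorithm 1: Sequential Distance Covariance.}
\emph{Input:} the next $m$ observations, which bring the sample size to $t$. \emph{Output:} $\Omega_t$, if $t\ge4$.
\begin{enumerate}
\item Use Lemma \ref{lem:easy} to obtain $D_t$, $a^{(t)}_{\cdot\cdot}$, $b^{(t)}_{\cdot\cdot}$ and the row sums of the new observations at time $t$.
\item Sort the new $x$-values and the new $y$-values, and form their partial sums.
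\item Call Algorithm 2 at the root of every existing block.
\item For each block that does not occur in the decomposition of $t$, recover its row sums and discard it. Build the missing blocks, with $\widehat M_Q=M_Q$ and no pending functions.
\item Add the $(3,3)$ entries at the roots to obtain $R_t$, and evaluate \eqref{eq:Omega}.
\end{enumerate}

\paragraph{Algorithm 2: Updating a Cell.}
\emph{Input:} a cell $Q$ and the sorted batch.
\begin{enumerate}
\item If $Q$ is not cut, find the affine forms $\phi$ of $f$ and $\psi$ of $g$ as in \eqref{eq:affine}, call $\textsc{Add}(Q,\phi,\psi)$, and return.
\item Call $\textsc{Add}(Q',\phi_Q,\psi_Q)$ for each child $Q'$. Set $\phi_Q=\psi_Q=0$.
\item Call Algorithm 2 at each child $Q'$. Set $\widehat M_Q=\sum_{Q'}\widehat M_{Q'}$.
\end{enumerate}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
Let $g\not\equiv0$ be analytic on a product of $N$ open rectangles. We claim that its zero set is $P^N$-null. For $N=1$ this is the definition. For $N>1$, choose a value $z^*$ of the last observation with $g(\cdot,z^*)\not\equiv0$. By induction, $g(z',z^*)\ne0$ for $P^{N-1}$-almost every $z'$ in the domain. For such $z'$, the zero set of $g(z',\cdot)$ is $P$-null. Fubini's theorem gives the claim.

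Applying the claim to the countably many nonzero polynomials with rational coefficients proves (i).

For (ii), consider a schedule and a product of open rational rectangles on which the schedule is defined and there are no ties. On this set, each reported number is analytic and each $\Omega_t$ is a polynomial. There are countably many choices of the schedule, the set, the report and $t$. By the claim, almost surely, every such difference between a report and $\Omega_t$ that vanishes at the sample vanishes identically. The set on which a schedule is defined is open. So if the schedule is correct for a sample without ties, that sample lies in one of these products, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:K}]
The function $x\mapsto\min(1,x)$ is nondecreasing, concave and subadditive on $[0,\infty)$. This gives the monotonicity statements. It also shows that each vertical strip contributes at least $\min(1,n/L)$ to $K(n,L)$. The upper bound in (i) is immediate.

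Put $\rho_L=\sum_{u,v}\min(L^{-2},p_{uv})$. Then $1-\rho_L$ is the total variation distance between $P$ and $P_X\otimes P_Y$, restricted to unions of boxes. The grids are nested, and they generate the Borel sets up to sets that are null for both measures. Hence $\rho_L$ decreases to $\rho$. Comparing the sums term by term gives
\[
\min(n,L^2)\,\rho_L\le K(n,L)\le\max(n,L^2)\,\rho_L.
\]
This proves the first assertion of (ii). For the two lower bounds on $\kappa$, take the smallest $L\ge m$ and the smallest $L\ge\max(m,\sqrt n)$, respectively. The upper bound follows from $K(n,L)/L\le\min(L,n/L)$.

For (iii), fix $\varepsilon\in(0,1)$. By the last inequality, the terms with $L/\sqrt n\notin[\varepsilon,1/\varepsilon]$ sum to at most $4\varepsilon\sqrt n$. The number of remaining terms is bounded in terms of $\varepsilon$, and each is at most $\rho_L\sqrt n/\varepsilon=o(\sqrt n)$.
\end{proof}

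\begin{proof}[Proof of Lemma \ref{lem:cut}]
A new $x$-value lies strictly inside the $x$-range of at most one column of level $L$, and a column contains at most $\min(L,B/L)$ cells. The same holds for rows. This proves (i).

For (ii), we may assume $B\ge2$. Put $h=B/L$, and let $O_{uv}$ be the indicator that box $(u,v)$ contains a point of the block. Suppose that $H\ge0$ is a symmetric function of the block, and that $H\le H'$, where $H'$ does not depend on the first point. Then
\begin{equation}\label{eq:remove}
\E(O_{uv}H)\le\min(1,Bp_{uv})\,\E H'.
\end{equation}
To see this, bound $O_{uv}$ either by $1$ or by the number of points in the box, and use symmetry in the second case.

If vertical strip $u$ contains $k$ points of the block, they are consecutive in rank, so they lie in at most $d_u:=2+k/h$ columns. Define $e_v$ in the same way for rows. We have $d_u\le d_u':=3+k'/h$, where $k'$ is the count without the first point. Since $k'$ is binomial with mean at most $h$, and $h\ge1$, we get $\|d_u'\|_2\le3+\sqrt2<5$. Likewise $e_v\le e'_v$ with $\|e_v'\|_2<5$.

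The total number of cells of level $L$ is at most $\sum_{u,v}O_{uv}d_ue_v$. By \eqref{eq:remove} and the Cauchy--Schwarz inequality, $\E Z_L\le25K(B,L)$.

It remains to show that one new $x$-value cuts at most $CK(B,L)/L$ cells on average. Condition on this value lying in strip $w$. Put $j=\max(|u-w|-1,0)$, and let $\Delta_u$ count the points of the block in the $j$ strips strictly between $u$ and $w$. If the new value cuts a cell with a point in strip $u$, then that point and all these $\Delta_u$ points belong to the column of the cell. Hence $\Delta_u<h$. All the cells cut by this value lie in one column, so their number is at most
\[
\sum_{u,v}O_{uv}\,e_v\,\mathbf 1\{\Delta_u<h\}.
\]
Let $\Delta_u'$ be the count without the first point. It is binomial with mean $(B-1)j/L\ge hj/2$. Therefore
\[
\Pr(\Delta'_u<h)\le\min\bigl(1,e^h\,\E e^{-\Delta_u'}\bigr)\le\min\bigl(1,e^{h(1-j/4)}\bigr)\le e^{1-j/4}.
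\]
By \eqref{eq:remove} and the Cauchy--Schwarz inequality, the $(u,v)$ term has mean at most $5e^{1/2-j/8}\min(1,Bp_{uv})$. The strip $w$ is uniform on $\{1,\ldots,L\}$ and independent of the block. Averaging over $w$ and summing over $(u,v)$ gives $CK(B,L)/L$. The same bound holds for a new $y$-value, and the batch has $2m$ values in all.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:offline}]
Expanding the row sums gives
\[
R_t-R_{t-1}=a^{(t)}_{t\cdot}b^{(t)}_{t\cdot}+\sum_{i<t}a_{ti}b_{ti}+\sum_{i,k<t}a_{ti}b_{ik}+\sum_{i,k<t}b_{ti}a_{ik}.
\]
By Lemma \ref{lem:easy} and symmetry, it suffices to compute $U_t=\sum_{i,k<t}a_{ti}b_{ik}$ for all $t$. This is the $t$th diagonal entry of $\mathbf{ABC}$, where
\[
\mathbf A_{ti}=\mathbf 1\{i<t\}\,a_{ti},\qquad\mathbf B_{ik}=b_{ik},\qquad\mathbf C_{kt}=\mathbf 1\{k<t\}.
\]

Call an $N\times N$ matrix \emph{factored} if it is given as $\mathbf M_1\mathbf M_2^T$, where each row of $\mathbf M_1$ and of $\mathbf M_2$ has $\log^{O(1)}N$ nonzero entries. The sum and the entrywise product of two factored matrices can be factored, by concatenating rows and by taking tensor products of rows, respectively.

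A matrix whose entries depend on only one index is factored. So is the matrix $\mathbf 1\{r_i<r_j\}$, for any ranks $r_1,\ldots,r_N$. Indeed, this indicator is the number of dyadic intervals with $r_i$ in the left half and $r_j$ in the right half. Since $a_{ij}=(x_i-x_j)\sgn(x_i-x_j)$, we can factor $\mathbf A$, $\mathbf B$ and $\mathbf C$ in $N\log^{O(1)}N$ steps. Then
\[
U_t=(\mathbf A_1\mathbf{GH}\,\mathbf C_2^T)_{tt},\qquad\mathbf G=\mathbf A_2^T\mathbf B_1,\qquad\mathbf H=\mathbf B_2^T\mathbf C_1.
\]
Each of $\mathbf G$ and $\mathbf H$ is a sum of $N$ outer products of sparse vectors. So their nonzero entries can be listed in $N\log^{O(1)}N$ steps. To find all the $U_t$, we need only $N\log^{O(1)}N$ specified entries of $\mathbf{GH}$.

We finish with the method of Alon, Yuster and Zwick (1997). Form the tripartite graph whose edges are the nonzero entries of $\mathbf G$, the nonzero entries of $\mathbf H$, and the specified positions of $\mathbf{GH}$. It has $z\le N\log^{O(1)}N$ edges. Each specified entry is a weighted sum over the triangles through its edge.

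The triangles that have a vertex of degree at most $d$ can be listed in $O(zd\log z)$ steps. All other triangles lie among the at most $2z/d$ vertices of larger degree. Their contributions are given by one matrix product, at cost $O((z/d)^\omega)$. Take $d=z^{(\omega-1)/(\omega+1)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Condition on all observations outside the reference sample. This fixes the panes. Let $z\in\{0,\ldots,n\}^M$, with $M=(L-1)^2$, list the numbers of reference observations in the panes. We may assume that the sample is generic. Fix an integer $S$ with $0\le S\le N$.

\emph{Step 1: few tables are compatible with $s\le S$.} Consider each argument of the $s$ operations, and also the number reported as $\Omega_t$. Label it as a particular one of the $2L$ variables $x_j$ $(j\in J)$ and $y_k$ $(k\in I)$, as the result of a particular one of the $s$ operations, or as ``other''. A number labeled ``other'' is a different coordinate or was computed before read $r+1$, so it does not depend on these $2L$ variables. Call the list of labels the \emph{wiring}. There are at most $(S+1)(S+2L+1)^{2S+1}$ wirings with $s\le S$.

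Each operation has two first and three second partial derivatives at its actual arguments. Regard these as free parameters, and fix a wiring. By the chain rule and induction on $\ell$, the derivatives of the $\ell$th result with respect to the $2L$ variables are polynomials in the parameters, determined by the wiring. First derivatives have degree at most $\ell$, and second derivatives have degree at most $2\ell$. The schedule is correct near the sample, so each $\partial^2\Omega_t/\partial x_j\partial y_k$ is such a polynomial, of degree at most $2S$.

Add the $2L$ numbers $\sigma_{j\cdot}$ $(j\in J)$ and $\tau_{k\cdot}$ $(k\in I)$ to the parameters. In \eqref{eq:d2}, the signs $\sigma_{jk},\tau_{kj}$ and the terms of the first sum with $i>n$ are fixed by the conditioning. Hence $\sum_{i\le n}\sigma_{ji}\tau_{ki}$ is a fixed polynomial of degree at most $2S+2$ in at most $5S+2L$ parameters. By \eqref{eq:pane}, so is each coordinate of $z$.

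Apply Lemma \ref{lem:count} and sum over the wirings. If $s\le S$, then $z$ lies in a set that is determined by the conditioning and has at most $N^{C_0(S+L)}$ elements, for an absolute constant $C_0\ge1$.

\emph{Step 2: each table is unlikely.} Let $q_1,\ldots,q_M$ be the masses of the panes under $P$, and put
\[
\Lambda=\sum_{e=1}^M\min(1,nq_e).
\]
Then $\Lambda\le n$, and $\E\Lambda\ge\E W$ by \eqref{eq:occ}.

A Poisson variable with mean $\lambda$ takes no value with probability above $e^{-\min(1,\lambda)}$. For $\lambda\le1$, its mode is zero. For $\lambda>1$, it is the sum of a Poisson variable with mean one and an independent variable.

If the size of the reference sample were Poisson with mean $n$, the counts would be independent Poisson variables with means $nq_e$. Each table would then have probability at most $e^{-\Lambda}$. This Poisson size equals $n$ with probability at least $1/(e\sqrt n)$. So for the actual sample, each table has conditional probability at most $e\sqrt n\,e^{-\Lambda}$.

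\emph{Step 3: conclusion.} Put $C_1=C_0+2$. Since $2e\sqrt n\le N^2$, Steps 1 and 2 show that the conditional probability of $s\le S$ is at most $\frac12N^{C_1(S+L)}e^{-\Lambda}$. Let
\[
\eta=\frac{\Lambda}{C_1\log N}-L.
\]
If $\eta\ge0$, take $S=\lfloor\eta\rfloor$. Then $s>\eta$ with conditional probability at least $1/2$, so the conditional mean of $s$ is at least $\eta/2$. The last statement is trivial if $\eta<0$. Taking expectations gives the lemma.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abelson, H. (1980), ``Lower Bounds on Information Transfer in Distributed Computations,'' \emph{Journal of the ACM}, 27, 384--392.

Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., and Zhou, R. (2025), ``More Asymmetry Yields Faster Matrix Multiplication,'' \emph{Proceedings of SODA 2025}.

Alon, N., Yuster, R., and Zwick, U. (1997), ``Finding and Counting Given Length Cycles,'' \emph{Algorithmica}, 17, 209--223.

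Bentley, J. L., and Saxe, J. B. (1980), ``Decomposable Searching Problems I: Static-to-Dynamic Transformation,'' \emph{Journal of Algorithms}, 1, 301--358.

B\"urgisser, P., Clausen, M., and Shokrollahi, M. A. (1997), \emph{Algebraic Complexity Theory}, Berlin: Springer.

Chan, T. M. (2010), ``A (Slightly) Faster Algorithm for Klee's Measure Problem,'' \emph{Computational Geometry}, 43, 243--250.

Chaudhuri, A., and Hu, W. (2019), ``A Fast Algorithm for Computing Distance Correlation,'' \emph{Computational Statistics \& Data Analysis}, 135, 15--24.

Dallant, J., and Iacono, J. (2021), ``Conditional Lower Bounds for Dynamic Geometric Measure Problems,'' arXiv:2112.10095.

Duraj, L., Kleiner, K., Polak, A., and Vassilevska Williams, V. (2020), ``Equivalences between Triangle and Range Query Problems,'' \emph{Proceedings of SODA 2020}; arXiv:1908.11819.

Frandsen, G. S., Hansen, J. P., and Miltersen, P. B. (2001), ``Lower Bounds for Dynamic Algebraic Problems,'' \emph{Information and Computation}, 171, 333--349.

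Huo, X., and Sz\'ekely, G. J. (2016), ``Fast Computing for Distance Covariance,'' \emph{Technometrics}, 58, 435--447; arXiv:1410.1503.

Lau, J., and Ritossa, A. (2021), ``Algorithms and Hardness for Multidimensional Range Updates and Queries,'' \emph{Proceedings of ITCS 2021}; arXiv:2101.02003.

McDiarmid, C. (1989), ``On the Method of Bounded Differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 148--188.

R\'onyai, L., Babai, L., and Ganapathy, M. K. (2001), ``On the Number of Zero-Patterns of a Sequence of Polynomials,'' \emph{Journal of the American Mathematical Society}, 14, 717--735.

Sz\'ekely, G. J., and Rizzo, M. L. (2014), ``Partial Distance Correlation with Methods for Dissimilarities,'' \emph{The Annals of Statistics}, 42, 2382--2412.

Sz\'ekely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007), ``Measuring and Testing Dependence by Correlation of Distances,'' \emph{The Annals of Statistics}, 35, 2769--2794.

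\endgroup
\end{document}
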